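# Minimax Limits of Phase Retrieval with Gaussian Sensing Vector Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Total least squares (TLS) phase retrieval is the maximum likelihood method when $M$ deterministic sensing vectors in dimension $N$, and the intensities they produce, are observed with Gaussian errors of levels $\sigma$ and $\tau$. Its original error analysis is first-order in the noise. We determine how accurate any method can be in this model at every noise level, for real and complex data. Consider signals with norm between $1/2$ and $1$, and sensing vectors with lower Lipschitz constant at least one and upper Lipschitz constant at most a sufficiently large absolute constant. For $N\ge2$ and $M$ at least a constant multiple of $N$, the minimax squared error is of order
$$\min\Big\{1,\ \frac NM\big[\sigma^2(1+\sigma^2)^3+\tau^2(1+\sigma^2)^2\big]\Big\}.$$
A larger upper constant costs at most a logarithm. The estimator that attains this rate knows $\sigma$, and we do not claim that it is computationally efficient. For exact intensities, fixed $N$ and $M\to\infty$, we also give well-conditioned examples where it improves on TLS by a factor of order $M/N$. In the same regime we find the exact optimal angular error for sensing vectors drawn from an unknown, nearly Gaussian distribution. This error also grows like $\sigma^8$.

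**Index Terms**—Phase retrieval, total least squares, sensing vector error, errors-in-variables, minimax lower bounds.

## I. Introduction

Phase retrieval is the task of finding a signal $x\in\mathbb F^N$, with $\mathbb F=\mathbb R$ or $\mathbb C$, from intensities $|\langle\tilde a_m,x\rangle|^2$. When the sensing vectors $\tilde a_m$ come from calibration, as in imaging through scattering media, they contain errors too. Gupta and Dokmanić [1] describe this with the errors-in-variables (EIV) model
$$y_m=|\langle\tilde a_m,x\rangle|^2+\eta_m,\qquad a_m=\tilde a_m+\delta_m,\qquad m=1,\dots,M.\tag{1}$$
Only $(a_m,y_m)$ are observed. The signal and the $\tilde a_m$ are deterministic and unknown. The errors are independent, with $\eta_m\sim\mathcal N(0,\tau^2)$ and $\delta_m/\sigma$ standard Gaussian in $\mathbb F^N$. We take $\sigma>0$ and $\tau\ge0$.

It is shown in [1] that maximum likelihood in (1) is a weighted total least squares (TLS) problem. For real data, $\|x\|=1$ and the maximum likelihood weights, the first-order mean squared error in [1, Prop. 4] simplifies to
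$$\operatorname{tr}\Bigg[\bigg(\sum_{m=1}^M\frac{\tilde a_m\tilde a_m^{\mathsf T}}{\sigma^2+\tau^2/(4\tilde y_m)}\bigg)^{-1}\Bigg],\qquad \tilde y_m=\langle\tilde a_m,x\rangle^2.\tag{2}$$
This describes infinitesimal errors. We ask what TLS, or any other method, can deliver at a fixed noise level.

Some condition on the sensing vectors is needed even without errors, and we use the standard one. Let $\tilde A$ have rows $\tilde a_m^*$, and let $\operatorname{dist}(z,z')=\min_{|\omega|=1}\|z-\omega z'\|$.

**Definition 1.** For $0<\lambda\le\Lambda$, the matrix $\tilde A$ is *$(\lambda,\Lambda)$-stable* if $\|\tilde A\|\le\Lambda\sqrt M$ and
$$\big\||\tilde Az|-|\tilde Az'|\big\|\ge\lambda\sqrt M\operatorname{dist}(z,z')\quad\text{for all }z,z'\in\mathbb F^N.$$
The *minimax error* is $\mathcal R=\inf_{\hat x}\sup\mathbb E\operatorname{dist}^2(\hat x,x)$, where the supremum is over $(\lambda,\Lambda)$-stable $\tilde A$ and $1/2\le\|x\|\le1$.

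For stable matrices, (2) is at most $\frac NM(\sigma^2/\lambda^2+\tau^2/\lambda^4)$, as we check in Section III-D. We prove that $\mathcal R$ is governed instead by $\frac NMV$, where
$$V=\frac{\sigma^2}{\lambda^2}\Big(1+\frac{\sigma^2}{\lambda^2}\Big)^3+\frac{\tau^2}{\lambda^4}\Big(1+\frac{\sigma^2}{\lambda^2}\Big)^2.\tag{3}$$

### A. Related work

In the linear EIV model TLS is consistent [2], and the efficiency bound for an unknown regressor distribution is known [3]. In nonlinear models TLS is generally inconsistent [4]. Consistency can be restored by correcting the objective for the errors [5]–[7]. The closest such work is the adjusted least squares method for quadratic models of Kukush, Markovsky and Van Huffel [6]. The cost of not knowing the regressor distribution is surveyed in [8], and Tsiatis and Ma [9] characterize efficient scores in general EIV models through integral equations. These works treat fixed dimension. They do not give minimax rates in the dimension, noise level and conditioning.

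With exact sensing vectors, minimax rates for phase retrieval appear in [10], [11], and the stability constants of Definition 1 are studied in [12], [13]. Recent work treats adversarially corrupted samples [14] and unknown phase distortions [15]. To our knowledge, the minimax error of model (1) has not been determined.

We borrow several ideas. One of our hard examples is a non-Gaussian component analysis model. Information bounds for such models are given by Dudeja and Hsu [16], and a related clustering problem is studied in [17]. Our estimator combines Stefanski's imaginary-noise correction [5] with estimation by pairwise tests in the manner of Le Cam and Birgé [18]. Section IV follows the score projection method of [3], [9].

### B. Contributions and paper organization

Section II proves that $\mathcal R\ge c\min\{1,NV/M\}$ when $N\ge2$ and both $M/N$ and $\Lambda/\lambda$ exceed an absolute constant. Section III constructs an estimator, depending on $\sigma$ and $\lambda$, that attains this bound on every stable matrix up to a factor $C\log(2+\Lambda/(\lambda+\sigma))$. No randomness, incoherence or higher moment condition is imposed on the sensing vectors. That section also shows that, for $\tau=0$ and $\sigma\le1$, the squared error of TLS can remain at least $c\sigma^2$ as $M\to\infty$. Section IV finds the exact asymptotic angular error near Gaussian sensing vectors, for fixed $N$ and $\tau=0$. Section V lists what remains open, and the longer proofs are in the appendices.

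We write $d=\dim_{\mathbb R}\mathbb F$ and $\langle a,x\rangle=x^*a$. A standard Gaussian vector has $\mathbb Egg^*=I$ and is circular when complex. The letters $c,C$ denote positive absolute constants unless stated otherwise. Dividing all $a_m$ by $R$ and all $y_m$ by $R^2$ leaves both $x$ and $V$ unchanged.

## II. Lower Bound on the Reconstruction Error

In this section we draw the sensing vectors from distributions that move with the signal. This is legitimate because the supremum in Definition 1 ranges over both. We compute the Fisher information of these models and turn it into a bound for all estimators.

### A. Sensing vector models

Let $s=b\omega$, where $b\ge0$, $\mathbb Eb^2=1$, and $\omega$ is an independent uniform sign or phase. Let $g$ be an independent standard Gaussian vector of the appropriate dimension. We use two families indexed by $h\in\mathbb F^{N-1}$:
$$x=\frac{(1,h)}{\|(1,h)\|},\qquad\tilde a=sx+(I-xx^*)g,\tag{4}$$
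$$x=(1,h),\qquad\tilde a=(s-h^*p,\ p),\qquad p=g+\mu(s)h.\tag{5}$$
In (5), $\mu$ is a bounded measurable function. In (4) we put $\mu(s)=s$. Both families satisfy $\langle\tilde a,x\rangle=s$.

This section uses (4) with two choices of $s$. In the *unimodular model*, $b=1$. In the *Gaussian model*, $s$ is standard Gaussian.

**Lemma 1.** There are absolute constants $c_1,C_1$ such that, in either model, $M$ independent sensing vectors form a $(c_1,C_1)$-stable matrix with probability at least $1-C\sqrt{N/M}$.

*Proof:* See Appendix A. ∎

### B. Fisher information

Let $u=s+\xi$ and $y=b^2+\eta$, where $\xi/\sigma$ is an independent standard Gaussian scalar.

**Lemma 2.** In both families, the law of $(a,y)$ is differentiable in quadratic mean at $h=0$. Its Fisher information in the real coordinates of $h$ is $dJ$ times the identity, where
$$J=\frac{\mathbb E\big|u-\mathbb E[s+\sigma^2\mu(s)\mid u,y]\big|^2}{\sigma^4(1+\sigma^2)}.\tag{6}$$

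*Proof:* Given $s$, the vector $a$ is Gaussian. To first order in $h$, its mean and covariance are
$$\begin{pmatrix}s\\ \mu(s)h\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\sigma^2&-h^*\\-h&(1+\sigma^2)I\end{pmatrix}.$$
Write $a=(u,a_\perp)$ at $h=0$. Differentiating the Gaussian log-density gives the score of $(s,\eta,a)$ in direction $h$:
$$-\frac{d}{\sigma^2(1+\sigma^2)}\operatorname{Re}\Big[\overline{(u-s-\sigma^2\mu(s))}\;h^*a_\perp\Big].$$
This model has smooth positive densities and continuous information, so it is differentiable in quadratic mean [19, Lemma 7.6]. That property passes to any function of the data, and the new score is the conditional expectation of the old one [20]. At $h=0$, $a_\perp$ is independent of $(s,u,y)$ and has covariance $(1+\sigma^2)I$. Conditioning on $(a,y)$ and taking the variance gives $dJ\|h\|^2$. ∎

By Bayes' rule, the posterior mean of the phase is
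$$\hat\omega=\mathbb E[\omega\mid u,b]=\frac u{|u|}\,\vartheta\Big(\frac{b|u|}{\sigma^2}\Big),\qquad\vartheta(t)=\begin{cases}\tanh t,&d=1,\\ I_1(2t)/I_0(2t),&d=2,\end{cases}\tag{7}$$
where $I_0,I_1$ are modified Bessel functions. In both cases $0\le\vartheta(t)\le\min\{1,t\}$ and $|\vartheta(t)-t|\le Ct^3$.

**Lemma 3.** The unimodular model has $J\le C\sigma^{-2}(1+\sigma^2)^{-3}$. For $\tau>0$, the Gaussian model has $J\le C\tau^{-2}(1+\sigma^2)^{-2}$.

*Proof:* Let $r=s-u/(1+\sigma^2)$, which has variance $v=\sigma^2/(1+\sigma^2)$. Then (6) reads
$$J=\frac{1+\sigma^2}{\sigma^4}\,\mathbb E\big|\mathbb E[r\mid u,y]\big|^2.$$
In particular $J\le\sigma^{-2}$, which proves the first claim for $\sigma\le1$.

In the unimodular model $y$ is independent of $(s,u)$. Also, $u/(1+\sigma^2)$ is the orthogonal projection of $\hat\omega$ onto the multiples of $u$. Hence, for $\sigma\ge1$,
$$\mathbb E\big|\mathbb E[r\mid u,y]\big|^2\le\mathbb E|\hat\omega-u/\sigma^2|^2\le C\sigma^{-12}\,\mathbb E|u|^6\le C\sigma^{-6},$$
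and so $J\le C\sigma^{-8}$.

In the Gaussian model $r$ is independent of $u$. Take a smooth compactly supported function $F(u,y)$. We integrate by parts in $r$, condition on $(u,b,\eta)$, and integrate by parts in $\eta$:
$$\mathbb E[rF]=\frac{2v}d\,\mathbb E[s\,\partial_yF]=\frac{2v}d\,\mathbb E[b\hat\omega\,\partial_yF]=\frac{2v}{d\tau^2}\,\mathbb E[\eta\,b\hat\omega F].$$
Therefore $\mathbb E|\mathbb E[r\mid u,y]|^2\le4v^2\tau^{-2}\,\mathbb E|b\hat\omega|^2$. By (7),
$$\mathbb E|b\hat\omega|^2\le\min\{1,\ \sigma^{-4}\,\mathbb Eb^4|u|^2\}\le C/(1+\sigma^2),$$
which gives the second claim. ∎

The exponent eight has a simple source. In the unimodular model the intensities carry no information, and the moments of $a$ up to order three do not depend on $x$.

### C. Minimax lower bound

**Proposition 1.** There are absolute constants $c,C_0$ such that, if $N\ge2$, $M\ge C_0N$ and $\Lambda\ge C_0\lambda$, then
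$$\mathcal R\ge c\min\{1,\ NV/M\}.$$
This holds even for estimators that know $\sigma,\tau,\lambda$ and $\Lambda$.

*Proof:* Rescale so that $\lambda=c_1$. By Lemma 3, one of the two models has $J\le C/V$, and we use that model. For $C_0$ large, Lemma 1 makes $\tilde A$ a $(\lambda,\Lambda)$-stable matrix with probability at least $7/8$.

We follow Assouad's method. Put $n=N-1$ and $t^2=\min\{1/(2n),1/(20MJ)\}$. Draw $\nu$ uniformly from $\{\pm1\}^n$ and let $x=(\sqrt{1-nt^2},\,t\nu)$.

By unitary invariance, the Hellinger distance $\|\sqrt{p_x}-\sqrt{p_{x'}}\|_2$ for one observation depends only on the angle $\theta$ between the signals. By Lemma 2 it equals $(\frac12\sqrt{dJ}+o(1))\theta$ as $\theta\to0$. Subdividing an arc shows that it is at most $\frac12\sqrt{dJ}\,\theta$ for every $\theta$. Flipping one sign of $\nu$ gives $\theta\le\pi t$. The corresponding laws of all $M$ observations are therefore within total variation distance $\sqrt{5MJ}\,t\le1/2$.

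We may assume $\|\hat x\|\le1$, since projection onto the unit ball does not increase the error. Estimate $\nu_j$ by the sign of $\operatorname{Re}(\hat x_{j+1}\overline{\hat x_1})$, and let $K\le n$ count the wrong signs. Each sign is wrong with probability at least $1/4$, so
$$\mathbb E\big[K\,\mathbf 1\{\tilde A\text{ stable}\}\big]\ge n/4-n/8=n/8.$$
Each wrong sign gives two entries of $\hat x\hat x^*-xx^*$ with modulus at least $t/\sqrt2$. Thus
$$t^2K\le\|\hat x\hat x^*-xx^*\|_F^2\le4\operatorname{dist}^2(\hat x,x).$$
Conditionally on $(\nu,\tilde A)$, the data follow (1). Hence $\mathcal R\ge nt^2/32$. ∎

## III. Corrected Tests for Phase Retrieval

In this section we attain the lower bound. We build a test between two candidate signals, remove the bias caused by sensing vector errors, and select a candidate that loses only to nearby competitors.

We first rescale by $R=4\sqrt{\lambda^2+\sigma^2}$. Thus $\lambda,\sigma\le1/4$ in Lemmas 4–6 and in the definition of the estimator. We write $[w]=\sqrt{1+|w|^2}$, where $|w|$ is the Euclidean norm.

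### A. Two-signal geometry

Call distinct points $z,z'$ of the unit ball *aligned* if $\langle z,z'\rangle$ is real and nonnegative. For such a pair $\operatorname{dist}(z,z')=\|z-z'\|$. Write
$$z=\alpha f_1+\beta f_2,\qquad z'=\alpha f_1-\beta f_2,$$
with unit vectors $f_1,f_2$ and $\alpha,\beta>0$. Then $\alpha^2+\beta^2\le1$ and $f_1^*f_2$ is real.

Let $B=[f_1\ f_2]$. For $w=B^*a\in\mathbb F^2$, define
$$q(w)=\operatorname{Re}(\bar w_1w_2),\qquad n(w)=\alpha^2|w_1|^2+\beta^2|w_2|^2.$$
The two candidates predict the intensities $n(w)\pm2\alpha\beta q(w)$. The next lemma shows that stability keeps $q$ large on average, even after long sensing vectors are discounted.

**Lemma 4.** If $\tilde A$ is $(\lambda,\Lambda)$-stable and $\tilde w_m=B^*\tilde a_m$, then
$$Q:=\frac1M\sum_{m=1}^M\frac{q(\tilde w_m)^2}{[\tilde w_m]^2}\ge\frac{\lambda^4}3.$$

*Proof:* The vectors $f_1\pm f_2$ are orthogonal, so their distance is $2$. Put $k=q(w)^2/|w|^2$, with $k=0$ at $w=0$. Then
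$$\big(|w_1+w_2|-|w_1-w_2|\big)^2=\frac{16\,q(w)^2}{(|w_1+w_2|+|w_1-w_2|)^2}\le8k.$$
By stability, the average of $k$ over the $\tilde w_m$ is at least $\lambda^2/2$. Since $|w|^2\ge4k$, we have $q^2/[w]^2\ge4k^2/(1+4k)$. The right side is convex and increasing in $k$, so Jensen's inequality gives $Q\ge\lambda^4/(1+2\lambda^2)$. ∎

### B. Correcting for sensing vector errors

We need a weight comparable to $[w]^{-2}$ whose Gaussian smoothing can be undone. We use
$$H(w)=\int_0^1e^{-t|w|^2}dt,\qquad[w]^{-2}\le H(w)\le2[w]^{-2}.$$
Identify $\mathbb F^2$ with $\mathbb R^{2d}$. For a polynomial $P$, the function $F=PH$ extends to an entire function on $\mathbb C^{2d}$. Following [5], set
$$F_\Sigma(w)=\mathbb E\,F(w+\mathrm iv),\qquad v\sim\mathcal N(0,\Sigma).$$
This function is real, by the symmetry of $v$, whenever $P$ has real coefficients.

**Lemma 5.** Let $P$ be homogeneous of degree $k\le4$, with real coefficients bounded by one. Let $0\preceq\Sigma,\Sigma'\preceq I/8$. Then $\mathbb EF_\Sigma(w+v')=F(w)$ for $v'\sim\mathcal N(0,\Sigma)$. Moreover, for $j\le2$,
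$$|\nabla^jF_\Sigma(w)|\le C[w]^{k-2-j},\qquad|\nabla^j(F_\Sigma-F_{\Sigma'})(w)|\le C\|\Sigma-\Sigma'\|\,[w]^{k-4-j}.$$

*Proof:* See Appendix B. ∎

Take $\varphi=qH$ and $\chi=nqH$. Let $\Sigma=\frac{\sigma^2}d(B^*B)\otimes I_d\preceq I/8$, which is the covariance of $B^*\delta_m$. Our test statistic is
$$T(z,z')=\frac1M\sum_{m=1}^M\big(y_m\varphi_\Sigma(w_m)-\chi_\Sigma(w_m)\big),\qquad w_m=B^*a_m.\tag{8}$$
It is continuous on aligned pairs and unchanged by a common phase. It also satisfies $T(z',z)=-T(z,z')$. When the first argument is the true signal, Lemma 5 gives
$$\mathbb E\,T(x,z)=\frac{2\alpha\beta}M\sum_{m=1}^Mq(\tilde w_m)^2H(\tilde w_m)\ge2\alpha\beta Q.\tag{9}$$

The main technical step is to control the fluctuations for all competitors at once.

**Lemma 6.** Let $\tilde A$ be $(\lambda,\Lambda)$-stable and $\|x\|\le1$. Define
$$W=\sup_z\frac{|T(x,z)-\mathbb ET(x,z)|}{\sqrt{1+Q}},$$
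where $z$ ranges over the points aligned with $x$, and $Q$ is computed for the pair $(x,z)$. Then
$$\mathbb EW^2\le C(\sigma^2+\tau^2)\frac NM\log(2+\Lambda).$$

*Proof:* See Appendix C. ∎

### C. The estimator and its reconstruction error

For $z$ in the unit ball, let
$$\rho(z)=\sup\{\|z-z'\|:\ z'\text{ aligned with }z,\ T(z,z')\le0\},$$
with $\sup\emptyset=0$. We choose $\hat x$ so that
$$\rho(\hat x)\le\inf_z\rho(z)+\sigma/\sqrt M.\tag{10}$$
The function $\rho$ is upper semicontinuous in $z$ and the data. Hence $\hat x$ can be chosen measurably from a fixed countable dense set.

**Proposition 2.** The estimator (10) depends only on the data, $\sigma$ and $\lambda$. In the original units, for every $(\lambda,\Lambda)$-stable $\tilde A$ and every $x$ with $1/2\le\|x\|\le1$,
$$\mathbb E\operatorname{dist}^2(\hat x,x)\le C\min\Big\{1,\ \frac{NV}M\log\Big(2+\frac\Lambda{\lambda+\sigma}\Big)\Big\}.$$

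*Proof:* We work in the rescaled units. Suppose $T(x,z)\le0$. By (9), $2\alpha\beta Q/\sqrt{1+Q}\le W$. Here $2\beta=\|x-z\|$ and $\alpha\ge\|x\|/2\ge1/4$. Lemma 4 gives $Q/\sqrt{1+Q}\ge\lambda^4/4$. Therefore $\rho(x)\le16W/\lambda^4$.

Unless $\operatorname{dist}(\hat x,x)=0$, a change of phase aligns $\hat x$ with $x$ without changing $\rho(\hat x)$. One of $T(x,\hat x)$ and $T(\hat x,x)$ is nonpositive, so
$$\operatorname{dist}(\hat x,x)\le\max\{\rho(x),\rho(\hat x)\}\le16W/\lambda^4+\sigma/\sqrt M.$$
By Lemma 6, the mean squared error is at most $C\lambda^{-8}(\sigma^2+\tau^2)\frac NM\log(2+\Lambda)$.

Undoing the rescaling replaces $\Lambda$ by $\Lambda/R$. It replaces $\lambda^{-8}(\sigma^2+\tau^2)$ by
$$\lambda^{-8}(\sigma^2R^6+\tau^2R^4)\le CV.$$
Finally, the distance between two points of the unit ball is at most $2$. ∎

### D. Comparison with TLS

We first bound the first-order formula (2). For a real unit vector $v$, let $k_m=\min\{\langle\tilde a_m,v\rangle^2,\tilde y_m\}$. Stability for the orthogonal pair $x\pm v$ shows that the $k_m$ have average at least $\lambda^2$. The quadratic form at $v$ of the matrix inverted in (2) is at least $\sum_mk_m^2/(\sigma^2k_m+\tau^2/4)$. By Jensen's inequality, (2) is at most
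$$\frac NM\Big(\frac{\sigma^2}{\lambda^2}+\frac{\tau^2}{4\lambda^4}\Big).$$
Fix $\Lambda/\lambda\ge C_0$ and take $M$ large. Propositions 1 and 2 show that this order of accuracy is uniformly attainable exactly when $\sigma/\lambda$ stays bounded.

TLS itself need not attain it, however small $\sigma$ is. When $\tau=0$, maximum likelihood makes the smallest corrections to the $a_m$ that fit the intensities exactly. Eliminating the corrections leaves the TLS problem
$$\min_{z\ne0}\ \frac1{M\|z\|^2}\sum_{m=1}^M\big(|\langle a_m,z\rangle|-\sqrt{y_m}\big)^2.\tag{11}$$

**Proposition 3.** Fix $N\ge2$, $0<\sigma\le1$ and $\tau=0$, and let $x=e_1$. Take half of the $\tilde a_m$ independent standard Gaussian, and the others equal to $\sigma e_1+e_2$. With probability tending to one as $M\to\infty$, the matrix $\tilde A$ is $(c,C)$-stable and no solution of (11) is within distance $c\sigma$ of $x$.

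*Proof:* See Appendix D. ∎

On these matrices (10) has mean squared error at most $C\sigma^2N/M$. It therefore improves on TLS by a factor of order $M/N$.

## IV. Nearly Gaussian Sensing Vectors

The unimodular model is special, since all its true intensities are equal. In this section we show that the eighth power also appears arbitrarily close to the Gaussian measurement model used in [1], and we find the exact constant.

Let the $\tilde a_m$ be independent with an unknown law $\pi$. Let $\mathcal U_\zeta$ contain the pairs $(x,\pi)$ such that $\|x-e_1\|\le\zeta$ and $\pi$ is within 2-Wasserstein distance $\zeta$ of the standard Gaussian law $\pi_0$. We use the angular error
$$\ell(\hat x,x)=1-\frac{|\langle\hat x,x\rangle|^2}{\|\hat x\|^2\|x\|^2}\le\frac{\operatorname{dist}^2(\hat x,x)}{\|x\|^2},$$
with $\ell(0,x)=1$. The local asymptotic risk of a sequence of estimators is
$$\mathcal A(\hat x)=\lim_{K\to\infty}\lim_{\zeta\to0}\limsup_{M\to\infty}\ \sup_{\mathcal U_\zeta}\ \mathbb E\min\{K,\,M\ell(\hat x,x)\}.$$
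With $\vartheta$ from (7) and $Z$ standard Gaussian in $\mathbb F$, define
$$\kappa(\gamma)=\mathbb E\,\vartheta\big(|\gamma+\sqrt\gamma Z|\big)^2,\qquad D(\gamma)=1+\gamma-\frac\gamma{\kappa(\gamma)},\qquad V_G(\sigma)=\frac{\sigma^2(1+\sigma^2)}{\mathbb E\,D(|Z|^2/\sigma^2)}.\tag{12}$$

**Proposition 4.** Fix $N\ge2$ and known noise levels $\sigma>0$ and $\tau\ge0$. Then
$$\inf_{\hat x}\mathcal A(\hat x)\ge(N-1)\,V_G(\sigma),$$
with equality when $\tau=0$. Moreover, $V_G(\sigma)\sim d\sigma^2$ as $\sigma\to0$, and $V_G(\sigma)\sim\frac d2\sigma^8$ as $\sigma\to\infty$.

*Proof:* See Appendix E. ∎

For real Gaussian sensing vectors and $\tau=0$, formula (2) predicts an error of $\sigma^2/M$ per coordinate when $M$ is large. The best possible error exceeds this by the factor $V_G/\sigma^2$. As an illustration, a coarse quadrature of (12) gives factors of about $1.8$, $3.4$ and $12$ at sensing vector SNRs of $10$, $5$ and $0$ dB.

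The uncertainty in $\pi$ matters. If $\pi=\pi_0$ is known, $\|x\|=1$ and $\tau=0$, then $(y-1)aa^*$ has mean $\frac2dxx^*$. Its entries have variance $O(\sigma^4)$ for $\sigma\ge1$, so a spectral method has asymptotic error $O(N\sigma^4/M)$. An arbitrarily small fixed uncertainty about $\pi$ therefore costs a factor of order at least $\sigma^4$ as $M\to\infty$.

## V. Conclusion

For well-conditioned sensing vectors and $M\ge C_0N$, we have determined up to constants the minimax error of the Gaussian error model behind TLS phase retrieval. The first-order rate is attainable when the sensing vector error is below the stability constant, although TLS can miss it by a factor of order $M/N$. Above that level, every method needs at least of order $N(\sigma/\lambda)^8$ measurements to reach a small constant error in the worst case.

We do not know whether the logarithm in Proposition 2 is needed for badly conditioned matrices. The estimator (10) requires a global search and knowledge of $\sigma$ and $\lambda$, so efficient and adaptive versions remain open. So does the exact constant in Proposition 4 when $\tau>0$.

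## Appendix A: Proof of Lemma 1

By unitary invariance, take $x=e_1$. The best constant $\lambda$ in Definition 1 is attained on orthogonal pairs [21, Thm. 1.1]. It thus suffices to consider $z\perp z'$ with $\|z\|^2+\|z'\|^2=1$.

Let $S=zz^*-z'z'^*$, so that $\|S\|_F^2\ge1/2$. In the Gaussian model,
$$\mathbb E(\tilde a^*S\tilde a)^2=(\operatorname{tr}S)^2+\tfrac2d\|S\|_F^2.$$
In the unimodular model, $\|S\|_F^2$ is replaced by $\|S\|_F^2-S_{11}^2$. The block $S'$ obtained by deleting the first row and column has rank at most two. Therefore
$$S_{11}^2=(\operatorname{tr}S-\operatorname{tr}S')^2\le3\big((\operatorname{tr}S)^2+\|S'\|_F^2\big).$$
It follows in both models that $\mathbb E(\tilde a^*S\tilde a)^2\ge\|S\|_F^2/4\ge1/8$.

Put $X_\pm=\big||\langle\tilde a,z\rangle|\pm|\langle\tilde a,z'\rangle|\big|$. Then $(\tilde a^*S\tilde a)^2=X_-^2X_+^2\le X_-^{1/2}X_+^{7/2}$, and $\mathbb EX_+^7\le C$. Cauchy–Schwarz gives $\mathbb EX_-\ge c$.

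The variable $X_-$ is a Lipschitz function of $(\langle\tilde a,z\rangle,\langle\tilde a,z'\rangle)$ that vanishes at zero. Symmetrization and the vector contraction inequality [22] give
$$\mathbb E\sup_{z,z'}\Big|\frac1M\sum_mX_{-,m}-\mathbb EX_-\Big|\le C\sqrt{N/M}.$$
By Markov's inequality, every such average is at least $c/2$ with the stated probability. The same then holds for every root mean square, which is the required lower bound.

Finally, $\|\tilde A\|$ is at most $\sqrt M$ plus the norm of a Gaussian matrix. For $M\ge N$ this is at most $C_1\sqrt M$ with probability at least $1-2e^{-M}$ [23]. ∎

## Appendix B: Proof of Lemma 5

Each term of $\nabla^jF$ is a polynomial of degree $k+2i-j$ times $\int_0^1t^ie^{-t\,w\cdot w}dt$, for some $i\le j$. At the point $w+\mathrm iv$, this integral has modulus at most $Ce^{|v|^2}[w]^{-2i-2}$. Hence, for $j\le4$,
$$|\nabla^jF(w+\mathrm iv)|\le C[w]^{k-2-j}e^{2|v|^2}.$$
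Since $\Sigma\preceq I/8$, we have $\mathbb Ee^{2|v|^2}\le4$. This proves the first bound.

For $\Sigma_t=t\Sigma+(1-t)\Sigma'$, Gaussian interpolation gives
$$\frac{\partial}{\partial t}F_{\Sigma_t}=-\frac12\operatorname{tr}\big[(\Sigma-\Sigma')\nabla^2F_{\Sigma_t}\big].$$
Differentiating $j$ times in $w$ and integrating in $t$ proves the second bound.

For independent $v,v'\sim\mathcal N(0,\Sigma)$, the law of $v'+\mathrm iv$ is invariant under multiplication by $e^{\mathrm i\theta}$. Averaging over $\theta$ and using the mean value property gives $\mathbb EF(w+v'+\mathrm iv)=F(w)$. ∎

## Appendix C: Proof of Lemma 6

Stability implies $M\ge N$. Let $A$ and $E_A$ have rows $a_m^*$ and $\delta_m^*$.

We use the Maurey–Pisier inequality [24]. Let $G,G'$ be independent copies of a centered Gaussian vector. Let $\Phi$ be a smooth map into a finite-dimensional normed space, with derivative of polynomial growth. Then
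$$\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|^2\le\tfrac{\pi^2}4\,\mathbb E\|\nabla\Phi(G)G'\|^2.$$
Apply this to finite sets of competitors $z$ and take a monotone limit. We get $\mathbb EW^2\le\frac{\pi^2}4\mathbb E\sup_z|Y(z)|^2$, where
$$Y(z)=\frac1{M\sqrt{1+Q}}\sum_m\Big(\operatorname{Re}\langle\delta_m',Bv_m\rangle+\eta_m'\varphi_\Sigma(w_m)\Big),\qquad v_m=y_m\nabla\varphi_\Sigma(w_m)-\nabla\chi_\Sigma(w_m).$$
Here $(\delta',\eta')$ is an independent copy of the errors. Conditionally on the data, $Y$ is a centered Gaussian process.

*a) Variance.* Let $u_m=\langle a_m,x\rangle$ and $\xi_m=\langle\delta_m,x\rangle$. Define
$$\varepsilon_m=|\eta_m|+2|\xi_m|+|\xi_m|^2,\qquad k_m=\sigma(1+\varepsilon_m)+\tau.$$
None of these depends on $z$. Dropping the index $m$, we have
$$|u|\le|w|,\qquad|u|^2=n+2\alpha\beta q,\qquad\big|y-|u|^2\big|\le\varepsilon[u].$$
Since $\chi=n\varphi$,
$$v=(y-|u|^2)\nabla\varphi_\Sigma+|u|^2\nabla(\varphi_\Sigma-\varphi)-\nabla(\chi_\Sigma-\chi)+2\alpha\beta q\nabla\varphi-\varphi\nabla n.$$
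Lemma 5 and the bound $|\varphi|\le2|q|/[w]^2$ yield
$$|v|\le C\big(1+\varepsilon+|q(w)|/[w]\big),\qquad|\varphi_\Sigma|\le C.\tag{13}$$
The function $q(w)/[w]$ is Lipschitz, so $\sum_mq(w_m)^2/[w_m]^2\le2MQ+C\|E_A\|^2$. The conditional variance of $Y(z)$ is therefore, for every $z$, at most
$$S^2:=\frac C{M^2}\Big(\sum_mk_m^2+\sigma^2\|E_A\|^2\Big).$$

*b) Increments.* Index the process by $\theta=(f_1,f_2,\alpha,\beta,(1+Q)^{-1/2})$. This vector lies in a ball of radius $3$ in real dimension at most $4N+3$. We compare two values $\theta,\theta'$ one ingredient at a time.

- **Changing $w$.** We have $|y|\le(1+\varepsilon)[u]^2$. By Lemma 5, the Hessian of $y\varphi_\Sigma-\chi_\Sigma$ is at most $C(1+\varepsilon)$ on the region $\{|w|\ge|u|\}$. Both $w$ and $w'$ lie in this region. They are joined within it by a path of length at most $\frac\pi2|w-w'|$, obtained by replacing a chord with an arc. So $v$ changes by at most $C(1+\varepsilon)|w-w'|$.
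- **Changing $\Sigma,\alpha,\beta$.** By Lemma 5 and the linearity of $\chi$ in $(\alpha^2,\beta^2)$, the vector $v$ changes by at most $C([w]+\varepsilon)\|\theta-\theta'\|$.
- **Changing the outer factors $B$ and $(1+Q)^{-1/2}$.** By (13), this contributes at most $C([w]+\varepsilon)\|\theta-\theta'\|$.

Also, $\varphi_\Sigma(w)/\sqrt{1+Q}$ changes by at most $C(|w-w'|+\|\theta-\theta'\|)$. Thus the conditional variance of an increment of $Y$ is at most
$$\frac C{M^2}\Big[\sum_mk_m^2\,|(B-B')^*a_m|^2+\Big(\sum_mk_m^2+\sigma^2\|A\|^2\Big)\|\theta-\theta'\|^2\Big].$$
This equals $\|L(\theta-\theta')\|^2$ for a real-linear map $L$ with
$$\|L\|_F^2\le\frac C{M^2}\Big[\sum_mk_m^2\big(\|a_m\|^2+N\big)+N\sigma^2\|A\|^2\Big].$$

*c) Supremum.* For $0<r\le1/2$, partition the index set into at most $(C/r)^{4N+3}$ cells of diameter at most $r$. On each cell, the Sudakov–Fernique inequality bounds the expected supremum of $\pm Y$ by $r\|L\|_F$. By Gaussian concentration, each such supremum has sub-Gaussian fluctuations of size $S$ [23]. Taking the maximum over cells gives
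$$\mathbb E\big[\sup|Y|^2\mid\text{data}\big]\le C\big(S^2N\log(1/r)+r^2\|L\|_F^2\big).$$

It remains to average over the data. We use
$$\mathbb Ek_m^4\le C(\sigma+\tau)^4,\qquad\mathbb E\|\delta_m\|^4\le CN^2,\qquad\mathbb E\|E_A\|^2\le CM,\qquad\sum_m\|\tilde a_m\|^2\le NM\Lambda^2.$$
These give $\mathbb ES^2\le C(\sigma+\tau)^2/M$ and $\mathbb E\|L\|_F^2\le C(\sigma+\tau)^2(1+\Lambda)^2N/M$. The choice $r=1/(2+\Lambda)$ completes the proof. ∎

## Appendix D: Proof of Proposition 3

Stability follows from Lemma 1 applied to the Gaussian half, since the other rows have norm at most $\sqrt2$.

Write $z=v/t$ with $\|v\|=1$ and $t>0$. By the uniform law of large numbers, twice the objective in (11) converges uniformly on $\{1/2\le\|z\|\le2\}$ to
$$\mathcal L(z)=G(v,t)+\sigma^2\,\Xi\big(|v_1+v_2/\sigma|,\,t\big).$$
Here $G(v,t)=\mathbb E(|\langle a,v\rangle|-t|\langle\tilde a,e_1\rangle|)^2$ for Gaussian $\tilde a$, and $\Xi(r,t)=\mathbb E(|r+Z|-t)^2$.

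The function $G$ depends on $v$ only through the covariance $|v_1|$. By Gaussian interpolation it is $2t$-Lipschitz in $|v_1|$. Also $G(e_1,1)\le\sigma^2$, and $\sqrt{G(e_1,t)}$ is $1$-Lipschitz in $t$. The function $\Xi$ is smooth, with
$$\partial_r\Xi(1,1)=2-2\,\mathbb E\operatorname{Re}\frac{1+Z}{|1+Z|}=:c_2>0.$$

Suppose $\operatorname{dist}(z,x)\le\epsilon\sigma$ with $\epsilon\le1/2$. Then $|t-1|$ and $|v_2|$ are at most $2\epsilon\sigma$, and $1-|v_1|\le4\epsilon^2\sigma^2$. Hence $\mathcal L(z)\ge\mathcal L(x)-C\epsilon\sigma^2$.

On the other hand, the point $z^\circ=\sqrt{1-\epsilon_0^2\sigma^2}\,e_1-\epsilon_0\sigma e_2$ satisfies
$$\mathcal L(z^\circ)\le\mathcal L(x)-(c_2\epsilon_0-C\epsilon_0^2)\sigma^2.$$
Choose small absolute constants, first $\epsilon_0$ and then $\epsilon$. The point $z^\circ$ then beats every point within distance $\epsilon\sigma$ of $x$ by at least $c\sigma^2$. Uniform convergence transfers this to (11). ∎

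## Appendix E: Proof of Proposition 4

We use the notation of Section II, with $s$ standard Gaussian and $\gamma=b^2/\sigma^2$. Given $b$,
$$\mathbb E[\bar\omega\hat\omega]=\mathbb E|\hat\omega|^2=\kappa(\gamma),\qquad\mathbb E[\bar u\hat\omega]=\mathbb E[\bar u\omega]=b.$$
By symmetry, $\mathbb E[\hat\omega\mid s]=\kappa(\gamma)\omega$. Define $\psi(u,b)=u-b\hat\omega/\kappa(\gamma)$. Given $b$, it is orthogonal to both $\omega$ and $\hat\omega$, and
$$\mathbb E[\psi\mid s]=0,\qquad\mathbb E[|\psi|^2\mid b]=\mathbb E[\bar\xi\psi\mid b]=\sigma^2D(\gamma).\tag{14}$$
Cauchy–Schwarz gives $D\le1$. Also $D>0$, because $u$ is unbounded and $\hat\omega$ is bounded.

*a) Lower bound.* In family (5), choose $\mu$ so that $s+\sigma^2\mu(s)=s/\kappa(\gamma)$ when $1/n\le b\le n$, and put $\mu=0$ otherwise.

Suppose $\tau=0$. The residual in (6) equals $\psi$ on this range of $b$, and equals $\mathbb E[\xi\mid u,b]$ outside it. Thus the information $J_n$ tends to $1/V_G$ as $n\to\infty$. Taking $\tau>0$ cannot help, since the measurement noise can be simulated.

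We use the local asymptotic minimax theorem [19, Thm. 8.11]. For a bowl-shaped loss, it bounds the limiting worst-case risk over $h=O(M^{-1/2})$ from below by the expected loss of a $\mathcal N(0,(dJ_n)^{-1}I)$ vector. Here that vector has real dimension $d(N-1)$. For every fixed $\zeta$, these values of $h$ eventually give members of $\mathcal U_\zeta$.

Apply the theorem to $\hat h=(\hat x_2,\dots,\hat x_N)/\hat x_1$, defined arbitrarily when $\hat x_1=0$, with the loss $\min\{K,\|\cdot\|^2\}$. On the event $M\ell\le K$ we have $\ell=(1+o(1))\|\hat h-h\|^2$. Letting $K\to\infty$ gives $\mathcal A\ge(N-1)/J_n$. Now let $n\to\infty$.

*b) Upper bound for $\tau=0$.* By a diagonal argument it suffices to treat an arbitrary sequence $(x,\pi)\to(e_1,\pi_0)$ as $M\to\infty$.

Couple $\tilde A$ with a standard Gaussian matrix so that their mean squared Frobenius distance is $o(M)$. Lemma 1 and the reduction to orthogonal pairs show that $\tilde A$ is $(c_1/2,2C_1)$-stable with probability tending to one. Apply Proposition 2 to the measurements $y_m/2$ and multiply the result by $\sqrt2$. This gives an initial estimate $z$ with $\|z-x\|=O_P(M^{-1/2})$ after a change of phase.

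Take a smooth nonzero cutoff $0\le\varrho\le1$ with compact support in $(0,\infty)$. Let $\psi_\varrho=\varrho(b)\psi$ and $k=\mathbb E[\varrho(b)D(\gamma)]$. With $P_z$ the projector onto $z^\perp$, set
$$\Gamma_m(z)=P_za_m\,\overline{\psi_\varrho\Big(\frac{\langle a_m,z\rangle}{\|z\|},\frac{\sqrt{y_m}}{\|z\|}\Big)},\qquad\hat x=z-\frac1{kM}\sum_m\Gamma_m(z).$$
This update commutes with changes of phase. In the rest of this step, constants may depend on $N$, $\sigma$ and $\varrho$.

Given $\tilde a_m$, the vector $P_xa_m$ is independent of $\langle a_m,x\rangle$. So (14) gives $\mathbb E\Gamma_m(x)=0$ under every $\pi$. Moreover $\|\Gamma_m(x)\|\le C\|P_xa_m\|(1+|\xi_m|)$. Near $e_1$, the derivative $\nabla\Gamma_m$ is continuous in $(z,a_m,y_m)$ and bounded by $C(1+\|a_m\|^2)$.

Wasserstein convergence makes $\|a_m\|^2$ uniformly integrable. Therefore
$$\mathbb E\|\Gamma_m(x)\|^2\to(N-1)\sigma^2(1+\sigma^2)\,\mathbb E[\varrho^2D].$$
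For the same reason, $\frac1M\sum_m\nabla\Gamma_m$ converges in probability to its mean at $(e_1,\pi_0)$, uniformly on shrinking neighborhoods of $e_1$.

To find this mean, let $\Psi(s,b)=\mathbb E\psi_\varrho(s+\xi,b)$, which vanishes when $|s|=b$. Under $(e_1,\pi_0)$, write $\tilde a=(s,g)$. Then
$$\mathbb E\Gamma_m(z)=\mathbb E\Big[P_z\tilde a\;\overline{\Psi\big(\langle\tilde a,z\rangle/\|z\|,\ |s|/\|z\|\big)}\Big].$$
Differentiate at $z=e_1$. The term from $P_z$ vanishes because $\Psi(s,|s|)=0$. The terms from $z_1$ and $\|z\|$ vanish because $\mathbb Eg=0$. The remaining term is $\overline{\mathbb E\partial_s\Psi}\,P_{e_1}$, with a Wirtinger derivative in the complex case. Gaussian integration by parts and (14) give $\mathbb E\partial_s\Psi=\sigma^{-2}\,\mathbb E[\bar\xi\psi_\varrho]=k$.

A Taylor expansion now yields
$$P_x\hat x=-\frac1{kM}\sum_m\Gamma_m(x)+o_P(M^{-1/2}).$$
We have $\ell=\|P_x\hat x\|^2/\|\hat x\|^2$, $\|\hat x\|\to1$ in probability, and $\mathbb E[\varrho^2D]\le k$. Hence $\mathcal A(\hat x)\le(N-1)\sigma^2(1+\sigma^2)/k$. Letting $\varrho\uparrow1$ proves the equality.

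*c) Limits of $V_G$.* Put $U=u/\sigma$. Then $D(\gamma)=\min_t\mathbb E[|U-t\hat\omega|^2\mid b]$.

As $\gamma\to0$, (7) gives $\hat\omega/\sqrt\gamma=U-p_d\gamma|U|^2U+O(\gamma^2)$ in $L^2$, where $p_1=1/3$ and $p_2=1/2$. Hence
$$D(\gamma)\sim p_d^2\gamma^2\min_t\mathbb E\big||Z|^2Z-tZ\big|^2=\begin{cases}2\gamma^2/3,&d=1,\\ \gamma^2/2,&d=2.\end{cases}$$
Together with $D\le1$, this gives $D(\gamma)\le C\gamma^2$ for all $\gamma$. By dominated convergence, $\mathbb ED(|Z|^2/\sigma^2)\sim2/(d\sigma^4)$ as $\sigma\to\infty$.

As $t\to\infty$ we have $t(1-\vartheta(t)^2)\to(d-1)/2$. Also $|\gamma+\sqrt\gamma Z|/\gamma\to1$ as $\gamma\to\infty$, with exponentially small probability of any fixed deviation. Thus $\gamma(1-\kappa(\gamma))\to(d-1)/2$, and $D(\gamma)\to1/d$. By dominated convergence, $\mathbb ED(|Z|^2/\sigma^2)\to1/d$ as $\sigma\to0$. Substituting both limits in (12) completes the proof. ∎

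## References

[1] S. Gupta and I. Dokmanić, "Total least squares phase retrieval," arXiv:2102.00927.

[2] L. J. Gleser, "Estimation in a multivariate 'errors in variables' regression model: Large sample results," *Ann. Statist.*, vol. 9, 1981.

[3] P. J. Bickel and Y. Ritov, "Efficient estimation in the errors in variables model," *Ann. Statist.*, vol. 15, 1987.

[4] I. Fazekas, A. Kukush, and S. Zwanzig, "Correction of nonlinear orthogonal regression estimator," *Ukrainian Math. J.*, vol. 56, 2004.

[5] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, vol. 18, 1989.

[6] A. Kukush, I. Markovsky, and S. Van Huffel, "Consistent estimation in an implicit quadratic measurement error model," *Comput. Statist. Data Anal.*, vol. 47, 2004.

[7] M.-L. Taupin, "Semi-parametric estimation in the nonlinear structural errors-in-variables model," *Ann. Statist.*, vol. 29, 2001.

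[8] H. Schneeweiss and A. Kukush, "Comparing the efficiency of structural and functional methods in measurement error models," *Theory Probab. Math. Statist.*, vol. 80, 2010.

[9] A. A. Tsiatis and Y. Ma, "Locally efficient semiparametric estimators for functional measurement error models," *Biometrika*, vol. 91, 2004.

[10] G. Lecué and S. Mendelson, "Minimax rate of convergence and the performance of ERM in phase recovery," arXiv:1311.5024.

[11] Y. Chen, X. Yi, and C. Caramanis, "A convex formulation for mixed regression with two components: Minimax optimal rates," arXiv:1312.7006.

[12] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," arXiv:1302.4618.

[13] Y. Xia, Z. Xu, and Z. Xu, "Stability in phase retrieval: Characterizing condition numbers and the optimal vector set," arXiv:2404.07515.

[14] S. Das and J. Batra, "Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity," arXiv:2601.18245.

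[15] S. Liu, H. Yang, J. Chen, and A. Maleki, "Fundamental limits of coherent imaging in the presence of atmospheric turbulence," arXiv:2611.06784.

[16] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[17] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602.

[18] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[20] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, 1988.

[21] W. Alharbi, S. Alshabhi, D. Freeman, and D. Ghoreishi, "Locality and stability for phase retrieval," *Sampl. Theory Signal Process. Data Anal.*, vol. 22, 2024.

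[22] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[24] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.
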